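# A Wilks theorem for the change-point of a nonlinear regression by empirical likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the profile empirical likelihood ratio statistic of a two-phase nonlinear regression as a function of the time of change. The size of the change is fixed and the errors are unbounded. For an off-centre change, the maximum of the statistic minus its value at the true change-point converges to $\chi^2(2)$ if and only if the error tail is rapidly varying. This gives a confidence set for the change-point whose calibration involves no unknown quantity. The same tail condition is necessary and sufficient for consistency of the maximum empirical likelihood estimator of the change-point. Under it, we find the exact rate of this estimator and its limit law, which is one-sided. For linear regression, the results cover every break fraction except $1/2$. Nonlinear models can have a central regime with a different behaviour, which is also studied.

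## 1 Introduction

We consider the two-phase regression
$$
Y_i=\begin{cases}f(X_i,\beta_1)+\varepsilon_i,& 1\le i\le k_0,\\ f(X_i,\beta_2)+\varepsilon_i,& k_0<i\le n,\end{cases}\tag{1}
$$
where $\beta_1\ne\beta_2$ are fixed and $k_0/n\to\theta_0\in(0,1)$. Let $Z_k$ be the empirical likelihood (EL) ratio statistic for the hypothesis that the observations before and after $k$ share one parameter. A large value of $\max_kZ_k$ signals a change, and a maximizer $\hat k_n$ estimates its time. We ask how accurate $\hat k_n$ is, and whether $Z_k$ gives a confidence set for $k_0$ by a Wilks theorem, as it does for regular parameters [15].

For likelihood and least squares methods with a fixed change, the estimation error is $O_P(1)$. The limit laws are functionals of a two-sided random walk and depend on the error distribution [2, 11]. Pivotal limits are obtained by letting the change shrink with $n$: see [10, 17], and [3] for nonlinear regression. Distribution-free confidence sets can also be constructed from permutations [12].

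EL change-point tests were developed in [20] for independent sequences, in [14] for linear regression, by Ciuperca and Salloum [5] for model (1), and in [1] for autoregressions. The consistency argument of [5], which follows [14], compares $Z_k/n$ with a population criterion containing $E\log(\theta+\lambda^tg)$, where $g$ is the score. If the errors are unbounded in both directions, this expectation is finite only at $\lambda=0$. The argument therefore does not reach Gaussian errors.

This degeneracy is known for misspecified one-sample problems [16]. The closest result is that of Ghosh and Chaudhuri [8]. For one biased scalar constraint, they show that the Lagrange multiplier is of order $1/a_n$ and the EL statistic of order $n/a_n$, where $a_n$ is the size of the largest error. Lemma 2(i) below is a uniform multivariate form of their result. This first-order approximation does not locate $k_0$, because its limit is constant on a whole interval. Moreover, a Wilks theorem requires differences of the $Z_k$ up to $o_P(1)$.

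Our main result is that, for an off-centre change,
$$
Z_{\hat k_n}-Z_{k_0}\xrightarrow{\ \mathcal L\ }\chi^2(2)
\quad\Longleftrightarrow\quad
\frac{\hat k_n}{n}\xrightarrow{\ P\ }\theta_0
\quad\Longleftrightarrow\quad
P(|\varepsilon|>t)\text{ is rapidly varying}.
$$
The limit does not depend on the size of the change, the regression function, the dimension, the design or the error law. The price is a slower rate: $\hat k_n-k_0$ has exact order $a_n^2$, which is $\log n$ for Gaussian errors.

The results concern the EL ratio itself, not the quadratic approximation used in the simulations of [5]. They are expansions in $1/a_n$, and we make no claim about their accuracy in small samples.

Section 2 contains the assumptions, the Wilks theorem and its converse. Section 3 treats a central change in a nonlinear model. The lemmas are proved in the Appendix (Section 4).

## 2 Confidence set for the change-point

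### 2.1 Notations, assumptions

The letters $c,C$ denote positive constants that may change from line to line, and $|\cdot|$ is the Euclidean norm. Intervals $(k,l]$ are sets of integers. "W.h.p." means with probability tending to one. Dots denote derivatives in $\beta\in\Gamma\subset\mathbb R^d$. Put
$$
T(t)=P(|\varepsilon|>t),\qquad a=a_n=\inf\{t:T(t)\le 1/n\},
$$
$$
m_j(\beta)=E\big[\dot f(X,\beta)\{f(X,\beta_j)-f(X,\beta)\}\big],\qquad j=1,2.
$$

**(A1)** The pairs $(X_i,\varepsilon_i)$ are i.i.d. copies of $(X,\varepsilon)$, with $X$ independent of $\varepsilon$. Moreover $E\varepsilon=0$, $E\varepsilon^2=\sigma^2<\infty$, $T(t)>0$ for all $t$, and $P(\varepsilon>t)/T(t)\to p\in(0,1)$ as $t\to\infty$.

**(A2)** The support $\Upsilon$ of $X$ is compact. The set $\Gamma$ is compact and convex, with $\beta_1,\beta_2$ in its interior. The functions $f,\dot f,\ddot f$ are continuous on $\Upsilon\times\Gamma$.

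**(A3)** The matrix $E[\dot f(X,\beta)\dot f^t(X,\beta)]$ is nonsingular for all $\beta\in\Gamma$, and $m_j(\beta)=0$ only for $\beta=\beta_j$.

Let $V$ be this matrix at $\beta_2$, and let $\Sigma=\sigma^2V$. Define the dual norms
$$
|u|_\beta=\max_{x\in\Upsilon}|u^t\dot f(x,\beta)|,\qquad \|y\|_\beta=\max_{|u|_\beta\le1}u^ty .
$$
They are continuous in $\beta$ and uniformly equivalent to the Euclidean norm. The unit ball of $\|\cdot\|_\beta$ is the convex hull of the vectors $\pm\dot f(x,\beta)$, which is Elfving's set [7] from optimal design. We write
$$
|u|_*=|u|_{\beta_2},\qquad N_j(\beta)=\|m_j(\beta)\|_\beta,\qquad m=m_1(\beta_2),\qquad N=N_1(\beta_2)>0 .
$$

Let $\mathcal D$ be the set of pairs $(u,\omega)$ such that
$$
|u|_*=1,\qquad u^tm=N,\qquad \omega=V^{-1}\Big[\dot m_1(\beta_2)-\int\ddot f(x,\beta_2)\,\nu(dx)\Big]u
$$
for some signed measure $\nu$ on $\Upsilon$ with $\int\dot f(x,\beta_2)\nu(dx)=m$ and total variation $\|\nu\|\le N$. Such measures exist because $m/N$ belongs to Elfving's set, and they form a weak* compact set. Thus $\mathcal D$ is nonempty and compact. Put
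$$
\kappa=\max\Big\{\sup_{\beta\ne\beta_2}\frac{N-N_1(\beta)}{N_2(\beta)},\ \max_{(u,\omega)\in\mathcal D}|\omega|_*\Big\}.
$$
The change is called off-centre when the following holds.

**(A4)** $\theta_0<1/(1+\kappa)$, that is, $\rho_0\equiv\theta_0\kappa/(1-\theta_0)<1$.

Exchanging the two phases gives a symmetric condition for a late change. By reversing time, all results hold under that condition too, with $k_0-\hat k_n$ in place of $\hat k_n-k_0$.

**Remark 1.** In a linear model, $\omega=-u$ and $N\le N_1(\beta)+N_2(\beta)$, so $\kappa=1$. Hence every $\theta_0\neq1/2$ is covered.

In general, $N_2(\beta)\ge c|\beta-\beta_2|$, by (A3) and $\dot m_2(\beta_2)=-V$. The function $m_1-m_2$ and its derivative are $O(|\beta_1-\beta_2|)$. Hence
$$
N\le N_1(\beta)+N_2(\beta)+C|\beta_1-\beta_2|\,|\beta-\beta_2|,\qquad \omega=-u+O(|\beta_1-\beta_2|).
$$
So $\kappa$ is always finite, and $\kappa\le1+C|\beta_1-\beta_2|$ with $C$ independent of $\beta_1$.

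### 2.2 Statistics

For a set of indices $I$, put
$$
r_i(\beta)=Y_i-f(X_i,\beta),\qquad g_i(\beta)=\dot f(X_i,\beta)r_i(\beta),\qquad S_I(\beta)=\sum_{i\in I}g_i(\beta).
$$
Note that $|r_i(\beta)-\varepsilon_i|\le C$. In dual form [15], minus the log EL ratio of the observations in $I$ is
$$
\ell_I(\beta)=\sup_{\lambda}L_I(\beta,\lambda),\qquad L_I(\beta,\lambda)=\sum_{i\in I}\log\{1+\lambda^tg_i(\beta)\},
$$
where $\log x=-\infty$ for $x\le0$. Define
$$
F_k=\ell_{(0,k]}+\ell_{(k,n]},\qquad Z_k=2\min_{\beta\in\Gamma}F_k(\beta),\qquad h_n\le k\le n-h_n,
$$
for any trimming sequence with $h_n\to\infty$ and $h_n=o(n)$. The minimum is attained, since $F_k$ is lower semicontinuous. Let $\hat\beta_k$ be the lexicographically smallest minimizer, let $\hat k_n$ be any maximizer of $Z_k$, and set
$$
D_n=Z_{\hat k_n}-Z_{k_0}.
$$

We call $I$ **$t$-full** if, for all $\beta$ and $\lambda$, the inequalities $1+\lambda^tg_i(\beta)\ge0$, $i\in I$, imply $|\lambda|_\beta\le1/t$. Supersets of a $t$-full set are $t$-full.

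For such a set, $L_I(\beta,\cdot)$ is strictly concave on a bounded polytope and has a unique maximizer $\lambda_I(\beta)$. By the implicit function theorem, $\ell_I$ is continuously differentiable. With $x_i=\lambda_I^tg_i$ and $w_i=1/(1+x_i)$, the score equation and its consequences are
$$
\sum_Iw_ig_i=0,\qquad 1-w_i=w_ix_i,\qquad\sum_Iw_i=|I|,\qquad\sum_Iw_ix_i^2=\lambda_I^tS_I .\tag{2}
$$
By Lemma 1(ii), the intervals $(0,h_n]$ and $(n-h_n,n]$ are $1$-full w.h.p. On this event every $Z_k$ is finite, and we may define
$$
u_k=a\lambda_{(0,k]}(\hat\beta_k),\qquad v_k=a\lambda_{(k,n]}(\hat\beta_k),\qquad
\tau_n^2=a^{-2}(u_{k_0}-v_{k_0})^t\Sigma(u_{k_0}-v_{k_0}).
$$

### 2.3 Asymptotic behaviour of the statistics

#### 2.3.1 Asymptotic behaviour under rapid variation

The tail is rapidly varying if

**(R)** $T(\Lambda t)/T(t)\to0$ as $t\to\infty$, for every $\Lambda>1$.

This is Gnedenko's condition for relative stability of maxima [9]. It holds for Gaussian, exponential, Weibull and lognormal tails, and fails for Student tails.

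Define $\Psi(\theta)=\min_\beta\Psi(\theta,\beta)$, where, with $m_j=m_j(\beta)$,
$$
\Psi(\theta,\beta)=\big\|(\theta\wedge\theta_0)m_1+(\theta-\theta_0)_+m_2\big\|_\beta+\big\|(\theta_0-\theta)_+m_1+\{1-(\theta\vee\theta_0)\}m_2\big\|_\beta .
$$

**Theorem 1.** *Under (A1)–(A3) and (R), for every $\delta>0$,*
$$
\max_{\delta n\le k\le(1-\delta)n}\Big|\frac{a_n}{2n}Z_k-\Psi(k/n)\Big|\xrightarrow{\ P\ }0 .
$$
*If (A4) also holds, then $\Psi=\theta_0N$ on the nondegenerate interval $[\theta_0,(1+\theta_0-\theta_0\kappa)/2]$.*

*Proof.* The convergence follows from Lemma 2(i). For $\theta\ge\theta_0$, the triangle inequality and $N_1\ge N-\kappa N_2$ give
$$
\Psi(\theta,\beta)\ge\theta_0N+(1-2\theta+\theta_0-\theta_0\kappa)N_2(\beta),\tag{3}
$$
with equality at $\beta=\beta_2$. ∎

The next theorem is the main result. Let $W$ be a standard Brownian motion.

**Theorem 2.** *Under (A1)–(A4) and (R),*
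$$
\big(D_n,\ \tau_n^2(\hat k_n-k_0)\big)\xrightarrow{\ \mathcal L\ }\Big(\max_{s\ge0}\{2W(s)-s\},\ \operatorname*{arg\,max}_{s\ge0}\{2W(s)-s\}\Big).
$$
*In particular, $D_n\xrightarrow{\mathcal L}\chi^2(2)$. Moreover, $c\le a_n^2\tau_n^2\le C$ w.h.p. If $\mathcal D$ is a single point $(u,\omega)$, then $a_n^2\tau_n^2\xrightarrow{P}(u-v)^t\Sigma(u-v)$, where $v=\theta_0\omega/(1-\theta_0)$.*

The proof uses four propositions. The first locates the parameter and the multipliers. The others control $Z_k$ to the left of $k_0$, just to its right, and far to its right. Under (A4), fix $\rho\in(\rho_0,1)$ and put
$$
B=\{v:|v|_*\le\rho\},\qquad \beta(v)=\beta_2-\sigma^2v/a,\qquad \xi_J=\sum_{i\in J}\dot f(X_i,\beta_2)\varepsilon_i ,
$$
$$
\mathcal D_0=\{(u,\theta_0\omega/(1-\theta_0)):(u,\omega)\in\mathcal D\}.
$$
Every $(u,v)\in\mathcal D_0$ satisfies $|u|_*=1$ and $|v|_*\le\rho_0$. Define $b_k$ by $\hat\beta_k=\beta(b_k)$.

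**Proposition 1.** *Assume (A1)–(A4) and (R).*

*(i) For each $\eta>0$ there is $\delta>0$ such that, w.h.p., for all $|k-k_0|\le\delta n$,*
$$
|\hat\beta_k-\beta_2|\le\eta,\qquad\operatorname{dist}\{(u_k,v_k),\mathcal D_0\}\le\eta .
$$

*(ii) For fixed $M$, $b_k=v_k+o_P(1)$ uniformly in $k_0\le k\le k_0+Ma^2$. In particular, these $b_k$ lie in $B$ w.h.p.*

*Proof.* (i) By compactness, it suffices to consider sequences of realizations along which $k/n\to\theta_0$ and the remainders in Lemma 2 tend to zero, and to identify the limit points.

By (3), $\beta_2$ is the only minimizer of $\Psi(\theta_0,\cdot)$, so $\hat\beta_k\to\beta_2$. Pass to a subsequence on which $(u_k,v_k)\to(u,v)$ and the measure $\nu_{(0,k]}$ of Lemma 2 converges weak* to a measure $\theta_0\nu$. That lemma gives
$$
|u|_*=1,\quad u^tm=N,\quad\int\dot f(x,\beta_2)\,d\nu=m,\quad\|\nu\|\le N .
$$
It also gives $\|\nu_{(k,n]}\|\to0$, since $m_2(\beta_2)=0$. Eventually $\hat\beta_k$ is interior, so $\nabla F_k(\hat\beta_k)=0$. By Lemma 2(ii), in the limit
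$$
\theta_0\Big[\dot m_1(\beta_2)-\int\ddot f(x,\beta_2)\,d\nu\Big]u-(1-\theta_0)Vv=0 .
$$
Thus $(u,v)\in\mathcal D_0$.

(ii) Take $I=(k,n]$ and $\beta=\hat\beta_k$. By (i) and Lemma 1(iii), $\max_I|x_i|\le\rho$ w.h.p. The weights $w_i$ are therefore bounded. For each $R$, they tend to one uniformly over the indices with $|\varepsilon_i|\le R$. By (2) and the uniform law of large numbers,
$$
S_I(\hat\beta_k)=\sum_Iw_ig_ig_i^t\,v_k/a=|I|\{\Sigma+o_P(1)\}v_k/a .
$$
Expansion around $\beta_2$ gives $S_I(\hat\beta_k)=O_P(\sqrt n)+|I|\{\Sigma+o_P(1)\}b_k/a$. Since $a=o(\sqrt n)$, the claim follows. ∎

Moving $k$ to the left can remove an extreme observation from the first segment and so increase $Z_k$ sharply. The next proposition controls this by exchangeability.

**Proposition 2.** *Assume (A1)–(A3) and (R). Suppose that, for some $c_0,\delta_0>0$, w.h.p.*
$$
\ell_{(0,k]}(\hat\beta_k)-v_k^tS_{(0,k]}(\hat\beta_k)/a\ge c_0n/a\qquad\text{for all }k_0-\delta_0n\le k\le k_0 .\tag{4}
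$$
*Then for every $\gamma\in(0,1)$ there are $y,c>0$ such that, for large $n$, with probability at least $1-\gamma$,*
$$
Z_{k_0-j}-Z_{k_0}\le(y-cj)/a\qquad\text{for all }0\le j\le k_0-h_n .\tag{5}
$$
*Condition (4) holds under (A4).*

*Proof.* By Lemma 2(i), the left side of (4) equals
$$
(k/a)\{N_1(\hat\beta_k)-v_k^tm_1(\hat\beta_k)+o_P(1)\}.\tag{6}
$$
Since $v^tm\le\rho_0N$ on $\mathcal D_0$, Proposition 1(i) proves the last assertion.

*Step 1: $j\le\delta n$, where $\delta\le\min(\delta_0,\theta_0/2)$.* Let $k_0-\delta n<k\le k_0$, and evaluate all functions at $\hat\beta_k$. Let $w_i$ and $\pi_{ii}$ be the weights and the leverages (Lemma 5) of the set $(0,k]$. If $\pi_{kk}\le1/5$, Lemma 5 gives
$$
\ell_{(0,k-1]}-\ell_{(0,k]}\le\log w_k+2\pi_{kk}.
$$
Inequality (13) of Lemma 1 and $\log(1+x)\le x$ give
$$
\ell_{(k-1,n]}-\ell_{(k,n]}\le v_k^tg_k/a+C|g_k|^2/n.
$$
Hence, w.h.p., for every such $k$ with $\pi_{kk}\le1/5$,
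$$
\tfrac12(Z_{k-1}-Z_k)\le\Delta_k\equiv\log w_k+v_k^tg_k/a+2\pi_{kk}+C|g_k|^2/n .\tag{7}
$$

Let $\mathcal G_k$ be generated by the empirical measure of the first $k$ observations and by all later observations. These $\sigma$-fields increase as $k$ decreases. The variables $\hat\beta_k,u_k,v_k$ are $\mathcal G_k$-measurable, and $\Delta_k$ is $\mathcal G_{k-1}$-measurable. Given $\mathcal G_k$, observation $k$ is uniformly distributed among the first $k$.

Let $E_k\in\mathcal G_k$ be the event on which $(0,k]$ and $(k,n]$ are $0.9a$-full, $\max_{i\le n}|\varepsilon_i|\le2a$, $\sum_{i\le n}\varepsilon_i^4\le2nE\varepsilon^4$, and (4) holds at $k$. W.h.p. all the $E_k$ occur. Since $\sum_i\log w_i=-\ell_{(0,k]}$ and $\sum_i\pi_{ii}=d$, on $E_k$ and for large $n$,
$$
E[\Delta_k\mid\mathcal G_k]\le-c_0/a+C/n\le-c_0/(2a).
$$

We next bound the second moment on $E_k$. If $|\varepsilon_i|\le a/2$, then $|x_i|\le2/3$, so $\log^2w_i\le C(1+\varepsilon_i^2)/a^2$. The other indices form a proportion at most $C/a^4$ of $(0,k]$. For them $w_i\ge1/4$, so $\log^2w_i\le C\sqrt{w_i}$. The Cauchy–Schwarz inequality and $\sum w_i=k$ give $k^{-1}\sum\log^2w_i\le C/a^2$. Using also $\pi_{ii}^2\le\pi_{ii}$ and $a^2\le n$, we obtain
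$$
E[\Delta_k^2\mid\mathcal G_k]\le C/a^2 .
$$

Apply the Hájek–Rényi inequality for martingales [4] to the differences $(\Delta_k-E[\Delta_k\mid\mathcal G_k])1_{E_k}$, for $k=k_0,k_0-1,\dots$. The probability that the sum of the first $j$ differences exceeds $(2y+c_0j)/(4a)$ for some $j$ is at most
$$
C\sum_{j\ge1}(2y+c_0j)^{-2}\le C/y .
$$
Also $\sum_kP(E_k,\ \pi_{kk}>1/5)\le\sum_k5d/k\le C\delta$. Summing (7) proves (5) for $j\le\delta n$, with $c=c_0/2$, outside an event of probability $C/y+C\delta+o(1)$. Fix $y$ and $\delta$ so that this is eventually below $\gamma/2$.

*Step 2: $j>\delta n$.* Step 1 at $j=\lfloor\delta n\rfloor$ and Theorem 1 imply $\Psi(\theta_0-\delta)<\Psi(\theta_0)$. Let $\beta'$ minimize $\Psi(\theta_0-\delta,\cdot)$. By the triangle inequality, $\Psi(\cdot,\beta')$ is nondecreasing on $[0,\theta_0]$.

We bound $Z_k$ by $2F_k(\beta')$. Lemma 2(i) applies to both segments if $k\ge\delta'n$. If $k<\delta'n$, we use Lemma 1(iv) for the first segment. Uniformly in $h_n\le k\le k_0-\delta n$,
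$$
\frac{a}{2n}Z_k\le\Psi(\theta_0-\delta)+C\delta'+o_P(1).
$$
For small $\delta'$, w.h.p. $Z_k-Z_{k_0}\le-cn/a$ on this range. Decreasing $c$ if necessary proves (5). ∎

The set $\mathcal D$ need not be a single point, so the multipliers need not converge. The next proof shows that they are nevertheless almost constant over $O(a^2)$ steps, and almost independent of the observations moved in these steps.

**Proposition 3.** *Under (A1)–(A4) and (R), the process $Z_{k_0+\lfloor s/\tau_n^2\rfloor}-Z_{k_0}$ converges weakly to $2W(s)-s$, uniformly on compact subsets of $[0,\infty)$.*

*Proof.* Fix $M<M'$ and put
$$
k^*=k_0+\lfloor M'a^2\rfloor,\qquad W_n(s)=\xi_{(k_0,\,k_0+\lfloor sa^2\rfloor]}/a,
$$
$$
Q_n(s,z)=z^tW_n(s)-\tfrac s2z^t\Sigma z,\qquad\tilde u(v)=a\lambda_{(0,k_0]}(\beta(v)).
$$

*Step 1: expansion.* Let $J\subset(k_0,k^*]$ be an interval and $v\in B$. By Lemma 3(i), the function $z\mapsto L_J(\beta(v),z/a)$ is, on $|z|_*\le2$, within $o_P(1)$ of a quadratic polynomial with $O_P(1)$ coefficients.

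For $I=(0,k_0]$ or $I=(k^*,n]$, the function $z\mapsto L_I(\beta(v),z/a)$ is $-\infty$ outside that ball. By (13), its curvature is at least $cn/a^2\to\infty$. Adding $L_J$ therefore changes the maximum of $L_I$ by the value of $L_J$ at the old maximizer, up to $o_P(1)$.

The two old maximizers are $\tilde u(v)$ and, by Lemma 3(ii), $v+o_P(1)$. We add $J=(k_0,k]$ to the first segment and $J=(k,k^*]$ to the second. With $s=(k-k_0)/a^2$, we get, uniformly in $v\in B$ and $k_0\le k\le k^*$,
$$
F_k(\beta(v))=G_n(v)+v^tW_n(M')+Q_n(s,\tilde u(v)-v)+o_P(1),\tag{8}
$$
where
$$
G_n(v)=\ell_{(0,k_0]}(\beta(v))+\ell_{(k^*,n]}(\beta(v))+\tfrac{M'}2v^t\Sigma v .
$$
The functions $G_n$ and $\tilde u$ depend only on observations outside $(k_0,k^*]$. We set them to zero on the negligible event that one of the two outer segments is not $1$-full.

*Step 2: stability of the minimizer.* Let $\zeta_n=W_n(M')-W_n(M)$. Let $v^\circ$ be the lexicographically smallest minimizer of $G_n(v)+v^t\zeta_n$ on $B$. The pair $(v^\circ,\tilde u(v^\circ))$ is independent of $(W_n(s))_{s\le M}$.

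Fix $\eta>0$. For $s\le M$, the remaining terms of (8) are $v^tW_n(M)+Q_n(s,\tilde u(v)-v)+o_P(1)$. There is a constant $A$, *not depending on $M'$*, such that these are uniformly bounded by $A/2$ with probability at least $1-\eta-o(1)$. On this event, by Proposition 1(ii), each $b_k$ with $k_0\le k\le k_0+Ma^2$ minimizes $G_n(v)+v^t\zeta_n$ up to $A$.

The vector $\zeta_n$ is independent of $G_n$ and converges in law to $\mathcal N(0,(M'-M)\Sigma)$. By Lemma 6, for $M'$ large enough,
$$
P\Big(\max_{k_0\le k\le k_0+Ma^2}|b_k-v^\circ|>\eta\Big)\le2\eta+o(1).\tag{9}
$$
The $b_k$ do not depend on $M'$ or $\eta$. Hence $\max_k|b_k-b_{k_0}|=o_P(1)$ on this range.

*Step 3: conclusion.* By minimality,
$$
F_k(\hat\beta_k)-F_{k_0}(\hat\beta_k)\le\tfrac12(Z_k-Z_{k_0})\le F_k(\hat\beta_{k_0})-F_{k_0}(\hat\beta_{k_0}).
$$
Put $z_n=u_{k_0}-v_{k_0}=\tilde u(b_{k_0})-b_{k_0}+o_P(1)$. By (8), Step 2 and Lemma 4, both bounds equal $Q_n(s,z_n)+o_P(1)$, uniformly in $s\le M$.

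By Donsker's theorem, $W_n$ converges to a Brownian motion $W_\Sigma$ with covariance $\Sigma$. By (9) and Lemma 4, outside an event of probability $2\eta+o(1)$, the vector $z_n$ is within $C\sqrt\eta$ of a vector independent of $(W_n(s))_{s\le M}$. Since $\eta$ and $M$ are arbitrary, every subsequential limit $(z,W_\Sigma)$ of $(z_n,W_n)$ has independent components.

By Proposition 1(i), $1-\rho_0\le|z|_*\le1+\rho_0$. Conditionally on $z$, the process $s\mapsto z^tW_\Sigma(s/z^t\Sigma z)$ is a standard Brownian motion. Since $a^2\tau_n^2=z_n^t\Sigma z_n$, the proposition follows. ∎

**Proposition 4.** *Under (A1)–(A4) and (R), there are $c,C>0$ such that for each $M\ge1$, with probability at least $1-C/M-o(1)$,*
$$
Z_{k_0+j}-Z_{k_0}\le-cj/a^2\qquad\text{for all }Ma^2\le j\le n-h_n-k_0 .
$$

*Proof.* Let $k=k_0+j$, $J=(k_0,k]$ and $b=b_{k_0}$. Evaluate all functions at $\hat\beta_{k_0}=\beta(b)$, and put $z=a\lambda_{(0,k]}$. All remainders below are uniform in $j\ge a^2$.

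We have $S_{(0,k]}/n=\theta_0m+o_P(1)$, so Lemma 2(i) gives $|z|_*=1+o_P(1)$. By Lemma 3(i),
$$
\ell_{(0,k]}-\ell_{(0,k_0]}\le L_J(\beta(b),z/a)\le\frac{C|\xi_J|}a+\frac j{a^2}\Big\{z^t\Sigma b-\frac12z^t\Sigma z+o_P(1)\Big\}.\tag{10}
$$
We claim that
$$
\ell_{(k,n]}-\ell_{(k_0,n]}\le\frac{C|\xi_J|}a-\frac j{a^2}\Big\{\frac12b^t\Sigma b+o_P(1)\Big\}.\tag{11}
$$
If $n-k\ge n/a^2$, the left side is at most $-L_J(\beta(b),\lambda_{(k,n]})$, and (11) follows from both parts of Lemma 3.

If $h_n\le n-k<n/a^2$, then $(k,n]$ is $1$-full. Since $m_2(\beta(b))=O(1/a)$, Lemma 1(i) and (12) give
$$
\ell_{(k,n]}\le C|S_{(k,n]}|=O_P(\sqrt n+n/a^3)=o_P(j/a^2).
$$
Lemma 3(ii) applied to $(k_0,n]$ then gives (11).

Adding (10) and (11),
$$
\tfrac12(Z_k-Z_{k_0})\le\frac{C|\xi_J|}a-\frac j{2a^2}\{(z-b)^t\Sigma(z-b)+o_P(1)\}.
$$
The quadratic form is bounded away from zero, because $|b|_*\le\rho<1$. By the Hájek–Rényi inequality, for any $c'>0$,
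$$
P\Big(\sup_{j\ge Ma^2}|\xi_J|/j>c'/a\Big)\le\frac{C}{c'^2M}.
$$
Taking $c'$ small completes the proof. ∎

*Proof of Theorem 2.* The statements on $\tau_n$ follow from Proposition 1(i). By Proposition 2, $\max_{k\le k_0}Z_k-Z_{k_0}=o_P(1)$. By Proposition 4, the probability that the maximum is attained beyond $k_0+Ma^2$ is at most $C/M+o(1)$.

Almost surely, $2W(s)-s$ tends to $-\infty$ and has a strictly positive maximum, attained at a single point. Proposition 3 and the argmax continuous mapping theorem [19, Section 3.2] give the joint convergence. Finally, $P(\max_{s\ge0}\{2W(s)-s\}>x)=e^{-x/2}$, which is the $\chi^2(2)$ tail. ∎

**Corollary 1.** *Under (A1)–(A4) and (R), for $\alpha\in(0,1)$, the set*
$$
\mathcal C_n=\{k:\ Z_k\ge Z_{\hat k_n}-2\log(1/\alpha)\}
$$
*contains $k_0$ with probability tending to $1-\alpha$. It is contained in $[k_0-O_P(a_n),\,k_0+O_P(a_n^2)]$.*

*Proof.* The coverage follows from Theorem 2, and the inclusion from Propositions 2 and 4. ∎

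**Remark 2.** For a change in a Gaussian mean with $\theta_0<1/2$, we have $|u|=1$, $\omega=-u$ and $a_n^2\sim2\sigma^2\log n$. Therefore
$$
\frac{\hat k_n-k_0}{2(1-\theta_0)^2\log n}\xrightarrow{\ \mathcal L\ }\operatorname*{arg\,max}_{s\ge0}\{2W(s)-s\}.
$$
The estimator is late with probability tending to one. To first order, its error depends neither on the size of the change nor on $\sigma$.

#### 2.3.2 Asymptotic behaviour without rapid variation

**Theorem 3.** *Assume (A1)–(A4). If (R) fails, there is $\delta>0$ such that*
$$
\limsup_{n\to\infty}P\big(|\hat k_n-k_0|>\delta n,\ D_n>\sqrt n\big)>0 .
$$

*Proof.* There are $\Lambda>1$ and $\gamma_0>0$ such that $T(\Lambda s)\ge\gamma_0T(s)$ for arbitrarily large $s$. This remains true for smaller $\Lambda>1$, so we may assume $\Lambda\rho_0\le1$. Let $\eta,\delta>0$ be small constants, chosen at the end.

*Step 1: a thin shell carrying a fixed share of the tail.* For such an $s$, let $j\ge1$ be the first integer with $T(\Lambda^{j+1}s)\le T(\Lambda^js)/\Lambda$. It exists because $tT(t)\to0$. Then
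$$
P(\Lambda^js<|\varepsilon|\le\Lambda^{j+1}s)\ge(1-\Lambda^{-1})\min(\gamma_0,\Lambda^{-1})\,T(\Lambda^{j-1}s).
$$
Cover this range by a bounded number of shells $(t,(1+\eta)t]$ with $t\ge\Lambda^js$, and select the most probable one. By the tail balance in (A1), we obtain a sequence $t\to\infty$ and a constant $\gamma>0$ such that, for both signs,
$$
P\{t<\pm\varepsilon\le(1+\eta)t\}\ge\gamma\,T(t/\Lambda).
$$
Take $n=\lfloor1/T(t/\Lambda)\rfloor$. Finite variance gives $t=o(\sqrt n)$.

*Step 2: an event of non-vanishing probability.* Take the sets $O_1,\dots,O_q$ of Lemma 1(ii), and put $k_1=k_0-2\lceil\delta n\rceil$. Let $\mathcal E_n$ be the event on which:

- each of the blocks $(k_1,k_0-\lceil\delta n\rceil]$ and $(n-\lceil\delta n\rceil,n]$ contains, for each $l$ and each sign, exactly one index with $X_i\in O_l$ and $t<\pm\varepsilon_i\le(1+\eta)t$;
- all other errors satisfy $|\varepsilon_i|\le t/\Lambda$.

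The $4q$ special indices can be chosen in at least $(\delta n/2)^{4q}$ ways. These choices give disjoint events, each of probability at least $(c/n)^{4q}(1-1/n)^n$. Hence $\liminf P(\mathcal E_n)>0$ along our sequence.

*Step 3: comparison.* On $\mathcal E_n$, both blocks are $(1-\eta)t$-full. The upper bound of Lemma 1(i) at $\beta_2$, together with (12), gives
$$
\frac t{2n}\max_{|k-k_0|\le\delta n}Z_k\le\frac{\theta_0N}{1-\eta}+o_P(1).
$$
On $\mathcal E_n$, the residuals are bounded by $(1+2\eta)t/\Lambda$ in $(0,k_1]$, and by $(1+2\eta)t$ in $(k_1,n]$. The lower bound of Lemma 1(i) gives
$$
\frac t{2n}Z_{k_1}\ge\frac{1-\eta}{1+2\eta}\Big[\min_\beta\{\Lambda\theta_0N_1(\beta)+(1-\theta_0)N_2(\beta)\}-C\delta\Big]-o_P(1).
$$
The minimum equals $\Lambda\theta_0N$, because $N_1\ge N-\kappa N_2$ and $\Lambda\rho_0\le1$.

Since $\Lambda>1$, we can choose $\eta,\delta$ so that the lower bound exceeds the upper bound by a positive constant. With probability bounded away from zero, $Z_{k_1}$ then exceeds every $Z_k$ with $|k-k_0|\le\delta n$ by at least $cn/t$. Since $t=o(\sqrt n)$, the theorem follows. ∎

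Theorems 2 and 3 give the characterization announced in the Introduction.

**Corollary 2.** *Under (A1)–(A4), the following are equivalent:*

1. *the tail $T$ is rapidly varying;*
2. *$D_n\xrightarrow{\mathcal L}\chi^2(2)$;*
3. *$D_n=O_P(1)$;*
4. *$\hat k_n/n\xrightarrow{P}\theta_0$.*

## 3 Extension to a central change-point

Under (A4), the profile parameter converges to the parameter of the longer phase. In a nonlinear model with $\theta_0$ near $1/2$, it can instead stay away from both $\beta_1$ and $\beta_2$. The set $\mathcal C_n$ is then conservative.

**Theorem 4.** *Assume (A1)–(A3) and (R). Suppose that every minimizer $\beta$ of $\theta_0N_1+(1-\theta_0)N_2$ satisfies*
$$
\|m_1(\beta)+m_2(\beta)\|_\beta<N_1(\beta)+N_2(\beta).
$$
*Then $\hat k_n-k_0=O_P(1)$ and $D_n=O_P(1/a_n)$. In particular, $P(k_0\in\mathcal C_n)\to1$.*

*Proof.* As in Proposition 1(i), consider a limit point $(\beta,v)$ of $(\hat\beta_k,v_k)$ when $k/n\to\theta_0$. By Lemma 2(i), $\beta$ is one of the above minimizers, $|v|_\beta\le1$, and $v^tm_2(\beta)=N_2(\beta)$. Hence
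$$
N_1(\beta)-v^tm_1(\beta)\ge N_1(\beta)+N_2(\beta)-\|m_1(\beta)+m_2(\beta)\|_\beta .
$$
The right side is bounded away from zero on the compact set of minimizers. By (6), condition (4) holds.

The hypothesis is symmetric in the two phases, so Proposition 2 also applies to the reversed sample. With probability at least $1-2\gamma$, we thus have $Z_k-Z_{k_0}\le(y-c|k-k_0|)/a$ for all $k$. Both claims follow. ∎

**Remark 3.** This regime occurs. Let $X$ be uniform on $\{0,1\}$, and take
$$
f(x,\beta)=(1-x)\beta+x\beta^3/3,\qquad\Gamma=[-1,1],\qquad\beta_2=-\beta_1=1/2 .
$$
Then (A2) and (A3) hold, $\|y\|_\beta=|y|$, and
$$
N_1(\beta)+N_2(\beta)\ge m_2(\beta)-m_1(\beta)=\tfrac12+\tfrac{\beta^2}{24},
$$
with equality on $[\beta_1,\beta_2]$. For all $\theta_0$ near $1/2$, the minimizers are near $0$, where $m_1$ and $m_2$ have opposite signs. Theorem 4 applies, so in nonlinear models (A4) cannot be replaced by $\theta_0<1/2$.

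Cases covered neither by (A4) and its mirror image nor by Theorem 4, such as $\theta_0=1/2$ in a linear model, are not treated here.

## 4 Appendix

Assumptions (A1)–(A3) hold throughout. We use two standard facts.

First, $g_i$ is bounded and Lipschitz in $\beta$, with constants $C(1+|\varepsilon_i|)$. The sequential Donsker theorem [19, Section 2.12] therefore gives
$$
\sup_{I,\beta}|S_I(\beta)-ES_I(\beta)|=O_P(\sqrt n),\tag{12}
$$
where $I$ ranges over intervals.

Second, consider summands that are continuous in $\beta$ and have an integrable envelope, and let $j_n\to\infty$. By the uniform strong law, their centred sum over $J$ is $o_P(|J|+j_n)$, uniformly in $\beta$ and in intervals $J$ with an endpoint at $0$, $k_0$ or $n$. Over arbitrary intervals it is $o_P(n)$.

**Lemma 1.** *Let $\eta,\delta\in(0,1)$.*

*(i) If $I$ is $t$-full, then $\ell_I(\beta)\le\|S_I(\beta)\|_\beta/t$. If $\max_I|r_i(\beta)|\le t$, then*
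$$
\ell_I(\beta)\ge(1-\eta)\|S_I(\beta)\|_\beta/t-C_\eta\sum_Ir_i^2(\beta)/t^2 .
$$

*(ii) There are disjoint sets $O_1,\dots,O_q\subset\Upsilon$ of positive probability with the following property for all large $t$. If $I$ contains, for each $l$ and each sign, an index with $X_i\in O_l$ and $\pm\varepsilon_i>t$, then $I$ is $(1-\eta)t$-full. A given $I$ fails this condition with probability at most $2q\exp\{-c_\eta|I|T(t)\}$.*

*(iii) Under (R), all moments of $\varepsilon$ are finite and $a=n^{o(1)}$. W.h.p., $\max_{i,\beta}|r_i(\beta)|\le(1+\eta)a$, and every interval with $|I|\ge\delta n$ is $(1-\eta)a$-full and satisfies*
$$
L_I(\beta,\lambda)\le\ell_I(\beta)-c_\delta n|\lambda-\lambda_I(\beta)|^2\qquad\text{for all }\beta,\lambda.\tag{13}
$$

*(iv) Under (R), w.h.p. $\ell_{(0,k]}(\beta)\le C\delta n/a$ for all $\beta$ and all $h_n\le k\le\delta n$. Here $C$ does not depend on $\delta$.*

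*Proof.* (i) The upper bound follows from $\log(1+x)\le x$. For the lower bound, take $\lambda=(1-\eta)u/t$, where $|u|_\beta=1$ and $u^tS_I=\|S_I\|_\beta$. Then use $\log(1+x)\ge x-C_\eta x^2$ for $x\ge-1+\eta$.

(ii) Take a maximal $r$-separated subset of $\Upsilon$, and let the $O_l$ be the open balls of radius $r/2$ in $\Upsilon$ around its points. If $r$ is small, uniform continuity shows the following for all $\beta$ and $\lambda\neq0$. On some $O_l$, the function $\lambda^t\dot f(\cdot,\beta)$ has constant sign and modulus at least $(1-\eta/2)|\lambda|_\beta$.

Choose an index with $X_i$ in this set and an error of the opposite sign exceeding $t$ in modulus. Then $1+\lambda^tg_i\ge0$ implies $(1-\eta/2)(t-C)|\lambda|_\beta\le1$, which proves fullness. The probability bound follows from (A1) and a union bound.

(iii) By (R), $T$ decreases faster than every power, which gives the first two claims. Also $nT(\Lambda a)\to0$ and $nT(a/\Lambda)\to\infty$ for every $\Lambda>1$. The first limit bounds the residuals. The second, with (ii) applied to finitely many blocks of length $\lfloor\delta n/3\rfloor$, gives fullness.

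Consequently $1+\lambda^tg_i\le C$ on the convex set where $L_I(\beta,\cdot)$ is finite. On this set, minus the Hessian in $\lambda$ is at least $C^{-2}\sum_Ig_ig_i^t$. The smallest eigenvalue of this matrix is at least $2c_\delta n$ w.h.p., by (A3) and $Eg_ig_i^t\ge\sigma^2E\dot f\dot f^t$. This proves (13).

(iv) W.h.p., $\|S_{(0,k]}(\beta)\|_\beta\le Ck$ for all $\beta$ and $k\ge h_n$, and $(0,h_n]$ is $1$-full. Choose $t_0$ so that, for $t\ge t_0$, we have $T(t)\ge4T(2t)$ and (ii) applies with $\eta=1/2$.

Consider the integers $r\ge1$ with $t_r=2^{-r}a\ge t_0$. They satisfy $T(t_r)\ge4^{r-1}T(a/2)$. The probability that some $(0,2^{-r}\delta n]$ is not $(t_r/2)$-full is therefore at most
$$
\sum_{r\ge1}C\exp\{-c\,\delta\,2^r\,nT(a/2)\}\longrightarrow0 .
$$
For $2^{-r}\delta n\le k\le2^{1-r}\delta n$, part (i) gives $\ell_{(0,k]}\le Ck/t_r\le C\delta n/a$. The remaining $k$ are at most $2t_0\delta n/a$, and for them $\ell_{(0,k]}\le Ck$. ∎

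**Lemma 2.** *Assume (R) and fix $\delta>0$. Put $\mu_I=ES_I(\beta)/n$ and $u_I=a\lambda_I(\beta)$. The following hold uniformly in $\beta$ and in intervals with $|I|\ge\delta n$.*

*(i) $|u_I|_\beta\le1+o_P(1)$, and both $a\ell_I(\beta)/n$ and $u_I^t\mu_I$ equal $\|\mu_I\|_\beta+o_P(1)$.*

*(ii) There is a signed measure $\nu_I$ on $\Upsilon$ such that*
$$
\int\dot f(x,\beta)\,d\nu_I=\mu_I+o_P(1),\qquad\|\nu_I\|\le\|\mu_I\|_\beta+o_P(1),
$$
$$
\frac an\nabla\ell_I(\beta)=\Big[\dot\mu_I-\int\ddot f(x,\beta)\,d\nu_I\Big]u_I+o_P(1).
$$

*Proof.* (i) The bound on $u_I$ is Lemma 1(iii). It gives
$$
a\ell_I/n\le u_I^tS_I/n\le\|\mu_I\|_\beta+o_P(1).
$$
The matching lower bound for $a\ell_I/n$ follows from Lemma 1(i) with $t=(1+\eta)a$ and arbitrary $\eta$.

(ii) Put $\nu_I=n^{-1}\sum_I(1-w_i)r_i\,\delta_{X_i}$, where $\delta_x$ is the unit mass at $x$. By (2),
$$
\int\dot f\,d\nu_I=S_I/n,\qquad\|\nu_I\|\le n^{-1}\sum_Iw_i|x_i||r_i| .
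$$
If $x_i\ge-1+\eta$, then $w_i\le1/\eta$. Since $|x_i|\le C|r_i|/a$, these indices contribute $O_P(1/(\eta a))$. For the other indices, $|x_i|\le x_i^2/(1-\eta)$. By the last identity in (2), they contribute at most
$$
\frac{\max_i|r_i|}{1-\eta}\,\frac{\lambda_I^tS_I}n\le\frac{\|\mu_I\|_\beta+o_P(1)}{1-\eta}.
$$
As $\eta$ is arbitrary, this bounds $\|\nu_I\|$.

By the envelope theorem, $\nabla\ell_I=\sum_Iw_i\dot g_i\lambda_I$, where $\dot g_i=\ddot f_ir_i-\dot f_i\dot f_i^t$ and the subscript $i$ means evaluation at $(X_i,\beta)$. Now
$$
\frac1n\sum_Iw_i\dot g_i=\frac{\dot S_I}n-\int\ddot f\,d\nu_I+\frac1n\sum_I(1-w_i)\dot f_i\dot f_i^t .
$$
The first term is $\dot\mu_I+o_P(1)$. The last term is $o_P(1)$, because (2) gives
$$
\sum_I|1-w_i|\le\Big(\sum_Iw_i\Big)^{1/2}\Big(\sum_Iw_ix_i^2\Big)^{1/2}=O_P(n/\sqrt a).\qquad∎
$$

**Lemma 3.** *Assume (R), and fix $\rho'\in(\rho,1)$ and $M'>0$.*

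*(i) Uniformly in $v\in B$, $|z|_*\le2$, and $J=(k_0,k]$ or $J=(k,n]$ with $k\ge k_0$,*
$$
L_J(\beta(v),z/a)\le\frac{z^t\xi_J}a+\frac{|J|}{a^2}\Big(z^t\Sigma v-\frac12z^t\Sigma z\Big)+o_P\Big(1+\frac{|J|}{a^2}\Big).
$$
*Equality holds if $|z|_*\le\rho'$, and also if $J=(k_0,k]$ with $k\le k_0+M'a^2$.*

*(ii) Uniformly in $v\in B$ and in $J=(k,n]$ with $k\ge k_0$ and $|J|\ge n/a^2$,*
$$
a\lambda_J(\beta(v))=v+o_P(1),\qquad\ell_J(\beta(v))=\frac{|J|}{a^2}\Big\{\frac12v^t\Sigma v+o_P(1)\Big\}.
$$

*Proof.* (i) Write $\log(1+x)=x-x^2\varphi(x)$. On $(-1,\infty)$, the function $\varphi$ is positive and continuous, with $\varphi(0)=1/2$. It is bounded on every $[-1+\eta,\infty)$. Set $\varphi=+\infty$ on $(-\infty,-1]$.

Put $y_i=z^tg_i(\beta(v))/a$. Integrating $\dot S_J$ from $\beta_2$ to $\beta(v)$ gives
$$
\sum_Jy_i=z^t\xi_J/a+|J|z^t\Sigma v/a^2+o_P(1+|J|/a^2).
$$
For fixed $R\ge1$, the indices with $|\varepsilon_i|\le R$ contribute
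$$
\frac{|J|}{2a^2}\,z^tVz\,E[\varepsilon^21_{\{|\varepsilon|\le R\}}]+o_P(1+|J|/a^2)
$$
to $\sum_Jy_i^2\varphi(y_i)$. The other indices contribute a nonnegative amount. Letting $R\to\infty$ proves the inequality.

If the $y_i$ are bounded below by a constant larger than $-1$, the other indices contribute at most $Ca^{-2}\sum_J\varepsilon_i^21_{\{|\varepsilon_i|>R\}}$, and equality follows. When $|z|_*\le\rho'$, this lower bound holds w.h.p. by Lemma 1(iii). When $J\subset(k_0,k_0+M'a^2]$, it holds because the largest error in that block is $o_P(a)$.

(ii) Since $a=n^{o(1)}$, we have $|J|/a^2\to\infty$ and $\xi_J=O_P(\sqrt n)=o_P(|J|/a)$. By (i), the concave function $z\mapsto a^2L_J(\beta(v),z/a)/|J|$ converges to $z^t\Sigma v-z^t\Sigma z/2$, uniformly on $|z|_*\le\rho'$. The maximizer $v$ of the limit is at distance at least $\rho'-\rho$ from the boundary of this ball. Concavity gives both claims. ∎

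**Lemma 4.** *Under (R), w.h.p. $|\tilde u(v)-\tilde u(v')|\le C|v-v'|^{1/2}$ for all $v,v'\in B$.*

*Proof.* Let $I=(0,k_0]$, $\beta=\beta(v)$, $\beta'=\beta(v')$, $\lambda=\lambda_I(\beta)$ and $x_i=\lambda^tg_i(\beta)$. By Lemma 1(iii), for $e=C_1|v-v'|/a$ with $C_1$ large, w.h.p.
$$
|\lambda^tg_i(\beta')-x_i|\le e(1+|\varepsilon_i|)/(2a)\le e .
$$
Put $y_i=(1-2e)\lambda^tg_i(\beta')$, so that $y_i\ge(1-2e)x_i-e$.

If $x_i\le-1/2$, then $y_i\ge x_i$. If $x_i>-1/2$, then $y_i\ge-1/2$ and $|y_i-x_i|\le Ce(1+|\varepsilon_i|)/a$. Summing logarithms,
$$
L_I(\beta',(1-2e)\lambda)\ge\ell_I(\beta)-Cne/a .
$$
The same argument with $\beta$ and $\beta'$ exchanged gives $\ell_I(\beta)\ge\ell_I(\beta')-Cne/a$. By (13) at $\beta'$,
$$
|(1-2e)\tilde u(v)-\tilde u(v')|^2\le Cae\le C|v-v'| .
$$
Since $\tilde u$ is bounded, the lemma follows. ∎

The next lemma adapts the case-deletion formula of least squares diagnostics [6].

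**Lemma 5.** *Let $I$ be $t$-full for some $t$, and fix $\beta$. Put*
$$
H=\sum_Iw_j^2g_jg_j^t,\qquad\pi_{ij}=w_iw_j\,g_i^tH^{-1}g_j .
$$
*Then $0\le\pi_{ii}\le1$ and $\sum_I\pi_{ii}=d$. If $\pi_{ii}\le1/5$, then*
$$
\ell_{I\setminus\{i\}}\le\ell_I+\log w_i+2\pi_{ii}.
$$

*Proof.* The matrix $(\pi_{ij})$ is an orthogonal projection of rank $d$, and $\sum_j\pi_{ij}w_jg_j=w_ig_i$. For $j\ne i$, put $z_j=\pi_{ij}/(1-\pi_{ii})$ and $w_j'=w_j(1+z_j)$. Then
$$
\sum_{j\ne i}w_j'g_j=0,\qquad\sum_{j\ne i}z_j^2=\frac{\pi_{ii}}{1-\pi_{ii}}\le\frac14 .
$$
In particular $|z_j|\le1/2$ and $w_j'>0$. For every $\lambda$,
$$
\log(1+\lambda^tg_j)\le w_j'(1+\lambda^tg_j)-1-\log w_j' .
$$
The sum of the right side over $j\ne i$ does not depend on $\lambda$. Evaluating it at $\lambda_I$ gives
$$
\ell_{I\setminus\{i\}}\le\sum_{j\ne i}\{z_j-\log(1+z_j)\}-\sum_{j\ne i}\log w_j\le\sum_{j\ne i}z_j^2+\ell_I+\log w_i .\qquad∎
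$$

The last lemma is a quantitative form of the known fact that a Gaussian linear perturbation makes a minimizer unique; compare [13, Lemma 2.6].

**Lemma 6.** *Let $A,\eta>0$, and let $\zeta_n$ converge in law to $\mathcal N(0,s\Sigma)$. For a continuous function $G$ on $B$, let $\mathcal M_G(\zeta)$ be the set of points at which $G(v)+v^t\zeta$ is within $A$ of its minimum. Then*
$$
\limsup_{n\to\infty}\ \sup_GP\{\operatorname{diam}\mathcal M_G(\zeta_n)>\eta\}\le\frac{CA}{\eta^2\sqrt s}.
$$

*Proof.* Let $R=\max_B|v|$. The function $\phi(\zeta)=-\min_B\{G(v)+v^t\zeta\}$ is convex and $R$-Lipschitz. For a coordinate vector $e$ and $h=3A\sqrt d/\eta$, put
$$
\psi_e(\zeta)=\phi(\zeta)-\phi(\zeta-he),\qquad K_e(\zeta)=\psi_e(\zeta+he)-\psi_e(\zeta).
$$
By convexity, $K_e\ge0$. For $v,v'\in\mathcal M_G(\zeta)$,
$$
\phi(\zeta+he)\ge\phi(\zeta)-A-he^tv,\qquad\phi(\zeta-he)\ge\phi(\zeta)-A+he^tv' .
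$$
Hence a diameter larger than $\eta$ implies $K_e(\zeta)\ge h\eta/\sqrt d-2A=A$ for some $e$.

Let $\zeta\sim\mathcal N(0,s\Sigma)$. The total variation distance between $\zeta$ and $\zeta+he$ is at most $Ch/\sqrt s$, and $|\psi_e|\le Rh$. Thus $EK_e(\zeta)\le Ch^2/\sqrt s$.

The functions $K_e$ are bounded and Lipschitz, uniformly in $G$. Weak convergence is uniform over such functions [18, Section 11.3], so $EK_e(\zeta_n)-EK_e(\zeta)\to0$ uniformly in $G$. Markov's inequality and a sum over the $d$ coordinates complete the proof. ∎
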